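\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rot}{\operatorname{rot}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\fin}{\hfill$\diamond$\vskip12pt}

\begin{document}
\title{A Short Derivation of the Optimality System for\\
Steady Planar Nonhomogeneous Asymmetric Fluids}
\author{Claude}
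\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the boundary control problem of Mallea-Zepeda, Ortega-Torres and
Villamizar-Roa for a steady planar micropolar fluid whose density is a function of the
stream function. When this function is $C^1$ and the control sets are convex, we give a
short proof that every optimal solution has Lagrange multipliers, for arbitrary
viscosities and data. The penalty method is replaced by one use of the contraction
principle and one separation in finite dimensions. If all controls satisfy the flux
condition, the cost multiplier and the adjoint state are not both zero. When a slip
boundary is present, this requires correcting a boundary term in the original adjoint
system. For a bounded continuous density function, and under a condition on the
viscosities that is imposed only if there is a slip boundary, we also give short proofs
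of the existence of weak and optimal solutions.
\end{abstract}

\section{Introduction}
In a micropolar, or asymmetric, fluid the particles have an angular velocity of their own
\cite{Eringen,Luk}. When the flow is steady, planar and incompressible, and the density
is variable, the velocity $\bu$, the microrotation $w$, the density $\rho$ and the
pressure $p$ obey
\begin{equation}\label{system}
\left\{
\begin{array}{rcl}
-\mu_1\Delta\bu+\rho\,\bu\cdot\nabla\bu+\nabla p&=&2\mu_r\rot w+\rho{\bf f},\\
-\mu_2\Delta w+\rho\,\bu\cdot\nabla w+4\mu_rw&=&2\mu_r\rot\bu+\rho{\rm g},\\
\bu\cdot\nabla\rho\ =\ \dv\bu&=&0
\end{array}\right.
\end{equation}
in a bounded connected domain $\Omega\subset\mathbb{R}^2$ with $C^2$ boundary $\Gamma$.
Here $\mu,\mu_r,\mu_2>0$, $\mu_1=\mu+\mu_r$, $\rot\bu=\partial_1u_2-\partial_2u_1$ and
$\rot w=[\partial_2w,-\partial_1w]$.

For the Navier--Stokes equations, Frolov \cite{Frolov} eliminated the transport equation
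by writing $\rho=\eta(\psi)$, with $\psi$ the stream function, and Illarionov
\cite{Illarionov} studied boundary control in that formulation. Silva \cite{Silva} solved
the Dirichlet problem for (\ref{system}) when the viscosities are large compared with the
boundary values of $w$. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV} then
treated the control of (\ref{system}) under the conditions
\begin{equation}\label{bc}
\left\{
\begin{array}{l}
\bu=\bu_0,\quad w=w_0,\quad \rho=\rho_0\ \mbox{ on }\Gamma_0,\qquad
\bu=\bg_1\ \mbox{ on }\Gamma_1,\qquad w=g_2\ \mbox{ on }\Gamma_3,\\
\bu\cdot\bn=0,\quad (D(\bu)\bn+\alpha\bu)\cdot\bt=0\ \mbox{ on }\Gamma_2 .
\end{array}\right.
\end{equation}
The controls are $\bg_1$ and $g_2$. The tensor $D(\bu)$ is the symmetric gradient,
$\alpha\geq0$, $\bn$ is the outer normal and $\bt=[-n_2,n_1]$. One connected component
$\Gamma_D$ of $\Gamma$ is divided into a closed arc $\Gamma_0$ and its complement
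$\Gamma_1$, both of positive length. The slip boundary
$\Gamma_2=\Gamma\setminus\Gamma_D$ is possibly empty, and
$\Gamma_3=\Gamma\setminus\Gamma_0$. (This is the geometry of \cite{MOV}; see Section
\ref{spaces}.) On $\Gamma_0$, the function $\rho_0$ is continuous and positive, and
$\bu_0\cdot\bn$ has a strict sign.

The main result of \cite{MOV}, Theorem 6 there, provides Lagrange multipliers at every
optimal solution. Its difficulty is that the linearized equations need not be solvable,
so the state cannot be differentiated with respect to the control. Following
\cite{Illarionov}, the proof in \cite{MOV} solves a family of penalized problems, proves
strong convergence of their solutions, estimates their multipliers, passes to the limit
in two separate cases, and finally rules out a zero limit. Our contribution has two parts.
\begin{enumerate}
\item We prove the multiplier theorem, for $\eta\in C^1$ and convex control sets, without
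any approximating problem (Theorem \ref{main}). The lower order terms form a single $C^1$
map into $L^{3/2}$, so the linearization misses only finitely many directions. If the
controls reach all of them with both signs, we write down a piecewise linear right
inverse, and a contraction produces an admissible point of lower cost. Otherwise a
half-space in a finite-dimensional space is the multiplier. The proof rests on Lemmas
\ref{structure} and \ref{alternative} alone.
\item For bounded continuous $\eta$, Lemma \ref{structure} also yields weak solutions and
optimal solutions (Theorems \ref{existence} and \ref{optimal}). Our hypothesis
(\ref{H}) on the viscosities does not involve the boundary values of $w$, unlike those in
\cite{Silva,MOV}, and it always holds if $\Gamma_2=\emptyset$.
\end{enumerate}

The use of finite codimension to obtain multipliers is classical. It underlies the
extremum principle of Ioffe and Tikhomirov \cite{IT}, and multiplier rules of this kind
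have been applied to other steady flows in \cite{GHS,AT}. A general version, proved with
Ekeland's principle, is in \cite{LLZZ}. Lemma \ref{alternative} belongs to this theory
and to that of the covering theorems of Graves \cite{Graves}, Robinson \cite{Robinson},
and Zowe and Kurcyusz \cite{ZK}; we do not claim its statement as new. We invoke none of
these results. The explicit right inverse makes it unnecessary to use a Lyusternik-type
theorem, a variational principle, or separation in infinite dimensions. Reaching each
missed direction separately with each sign is a device known from controllability; see,
for instance, \cite{CoronCrepeau}.

Three statements of \cite{MOV} are adjusted here. If $\Gamma_2\neq\emptyset$, the second
adjoint equation printed there lacks a boundary term, and we show by an example that the
correction is necessary (Remark \ref{comparison}). The boundary multiplier of the
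velocity can be unique only up to multiples of $\bn$ (Corollary \ref{normal}). Finally,
the constant in our a priori estimate depends on a bound for the boundary data, and we do
not prove the uniform estimate stated there (Remark \ref{constant}). That estimate plays
no part in the multiplier theorem.

Section 2 formulates the problem and proves the basic lemma. Sections 3 and 4 deal with
weak and optimal solutions. Section 5, which can be read directly after Section 2,
derives the optimality system.

\section{Statement of the Problem}
\subsection{Function Spaces}\label{spaces}
We write $(\cdot,\cdot)$ for the integral of a product over $\Omega$, $\|\cdot\|_r$ for
the norm of $L^r(\Omega)$, and $\|\cdot\|=\|\cdot\|_2$. Let
\[
{\bf H}_\sigma=\{\bu\in{\bf H}^1(\Omega):\dv\bu=0,\ \bu\cdot\bn=0\mbox{ on }\Gamma_2\},
\qquad
\tilde{\bf H}_\sigma=\{\bu\in{\bf H}_\sigma:\bu={\bf 0}\mbox{ on }\Gamma_D\}.
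\]
States $y=[\bu,w]$, test functions $\varphi=[\bv,z]$ and boundary values belong,
respectively, to the Hilbert spaces
\[
\Y={\bf H}_\sigma\times H^1(\Omega),\qquad
\V=\tilde{\bf H}_\sigma\times H^1_0(\Omega),\qquad
\B={\bf H}^{1/2}(\Gamma_D)\times H^{1/2}(\Gamma).
\]
Both $\Y$ and $\V$ carry the $H^1$ norm. The trace $\gamma:\Y\to\B$ has kernel $\V$. A
field in ${\bf H}^{1/2}(\Gamma)$ has a solenoidal ${\bf H}^1$ extension exactly when its
total flux is zero \cite[Ch.~I]{GR}. Hence the range of $\gamma$ is the closed hyperplane
\[
\B_0=\Big\{[\bu,w]\in\B:\int_{\Gamma_D}\bu\cdot\bn\,d\Gamma=0\Big\}.
\]
The space $H^{1/2}_{00}(\Gamma_k)$ consists of the functions whose extension by zero lies
in $H^{1/2}(\Gamma)$, and we identify them with that extension. Thus
$\GG={\bf H}^{1/2}_{00}(\Gamma_1)\times H^{1/2}_{00}(\Gamma_3)$ is a closed subspace of
$\B$.

A solenoidal field has a stream function exactly when its flux through each component of
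$\Gamma$ is zero \cite[Ch.~I]{GR}. All fields of ${\bf H}_\sigma$ have this property,
because $\Gamma_D$ is connected. Conversely, \cite{MOV} requires this property and that
$\Gamma_2$ be a union of components, which forces our geometry. Let ${\bf x}_0$ be the
initial point of $\Gamma_0$, and define $N\bu$ by $\rot N\bu=\bu$ and
$N\bu({\bf x}_0)=0$. By Poincar\'e's inequality $N:{\bf H}_\sigma\to H^2(\Omega)$ is
bounded, so $N:{\bf H}_\sigma\to C^0(\overline\Omega)$ is compact.

If $\bu=\bu_0$ on $\Gamma_0$, then $N\bu$ equals the strictly monotone function
$\psi_0({\bf x})=\int_{{\bf x}_0}^{\bf x}\bu_0\cdot\bn\,d\Gamma$ on $\Gamma_0$. As in
\cite{Frolov,Illarionov}, we fix a positive $\eta\in C^0(\mathbb{R})$ with
$\eta\circ\psi_0=\rho_0$ and set $\rho=\eta(N\bu)$. The condition $\rho=\rho_0$ on
$\Gamma_0$ is then automatic. So is the mass balance: for $\eta\in C^1$,
\begin{equation}\label{mass}
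\dv(\rho\bu)=\eta'(N\bu)\,\nabla N\bu\cdot\rot N\bu=0,
\end{equation}
and $\dv(\rho\bu)=0$ extends to continuous $\eta$, in the sense of distributions, by
locally uniform approximation.

\subsection{Definition of Weak Solution}
Throughout, $F=[{\bf f},{\rm g}]\in L^2(\Omega)^3$ and
$b_0=[\bu_0,w_0]\in H^{1/2}_{00}(\Gamma_0)^3\subset\B$. Define $A:\Y\to\V'$ and
$L,M:\Y\to L^{3/2}(\Omega)^3$ by
\begin{align*}
\langle Ay,\varphi\rangle&=2\mu_1(D(\bu),D(\bv))
 +2\alpha\mu_1\int_{\Gamma_2}\bu\cdot\bv\,d\Gamma+\mu_2(\nabla w,\nabla z),\\
Ly&=[-2\mu_r\rot w,\ 4\mu_rw-2\mu_r\rot\bu],\\
M(y)&=\eta(N\bu)(\bu\cdot\nabla y-F)+Ly .
\end{align*}
Functions in $L^{3/2}(\Omega)^3$ act on $\V$ by integration.

\begin{definition}
Given a control $q=[\bg_1,g_2]\in\GG$, a weak solution of (\ref{system})-(\ref{bc}) is an
element $y\in\Y$, with density $\rho=\eta(N\bu)$, such that
\begin{equation}\label{state}
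Ay+M(y)=0\ \mbox{ in }\V',\qquad \gamma y=b_0+q .
\end{equation}
We call $q$ compatible if it satisfies the flux condition $b_0+q\in\B_0$.
\end{definition}
This is Definition 1 of \cite{MOV}, with the two equations written as one. Only
compatible controls can have weak solutions.

\begin{lemma}\label{structure}
\begin{itemize}
\item[(a)] $A$ is coercive on $\V$, and $[A,\gamma]:\Y\to\V'\times\B_0$ is an
isomorphism.
\item[(b)] If $y^m\rightharpoonup y$ in $\Y$, then $\eta(N\bu^m)\to\eta(N\bu)$ uniformly
and $M(y^m)\to M(y)$ in $\V'$.
\item[(c)] If $\eta\in C^1(\mathbb{R})$, then $\bu\mapsto\eta(N\bu)\in
C^0(\overline\Omega)$ and $M:\Y\to\V'$ are $C^1$, and each $M'(y):\Y\to\V'$ is compact.
\end{itemize}
\end{lemma}
\textit{Proof.} Coercivity follows from the Korn and Poincar\'e inequalities. By the
Lax--Milgram theorem $A$ maps $\ker\gamma=\V$ bijectively onto $\V'$. Since
$\gamma\Y=\B_0$, we get (a).

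The map $L^{3/2}(\Omega)^3\to\V'$ is compact, being the adjoint of the compact embedding
$\V\subset L^3(\Omega)^3$. In (b), $N\bu^m\to N\bu$ uniformly, $\bu^m\to\bu$ in $L^6$ and
$\nabla y^m\rightharpoonup\nabla y$ in $L^2$. Hence $M(y^m)\to M(y)$ weakly in $L^{3/2}$,
and therefore strongly in $\V'$.

In (c), the map $\psi\mapsto\eta\circ\psi$ is $C^1$ on $C^0(\overline\Omega)$, because
$\eta'$ is uniformly continuous on bounded intervals. All other operations in $M$ are
bounded and linear or bilinear. So $M$ is $C^1$ with values in $L^{3/2}(\Omega)^3$, and
$M'(y)$ factors through that space.\fin

\subsection{Statement of Boundary Control Problem}
Let $\UU=\UU_1\times\UU_2\subset\GG$ be a nonempty convex set. Given targets
$\bu_d,w_d,\rho_d$ in $L^2$ and weights $\beta_1,\dots,\beta_6\geq0$, put
\begin{align*}
J(y,q)={}&\frac{\beta_1}{2}\|\rot\bu\|^2+\frac{\beta_2}{2}\|\bu-\bu_d\|^2
+\frac{\beta_3}{2}\|w-w_d\|^2+\frac{\beta_4}{2}\|\eta(N\bu)-\rho_d\|^2\\
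&+\frac{\beta_5}{2}\|\bg_1\|^2_{{\bf H}^{1/2}(\Gamma_1)}
+\frac{\beta_6}{2}\|g_2\|^2_{H^{1/2}(\Gamma_3)} .
\end{align*}
The last two norms are those of the extensions by zero; Remark \ref{norms} covers the
other possible reading. The control problem is
\begin{equation}\label{problem}
\mbox{minimize $J$ over }\
\mathcal{S}_{ad}=\{[y,q]\in\Y\times\UU:\ (\ref{state})\mbox{ holds}\}.
\end{equation}
By Lemma \ref{structure}(c), $J$ is $C^1$ on $\Y\times\GG$ when $\eta\in C^1(\mathbb{R})$.

\section{Existence of Weak Solutions}
In this section $\eta$ is bounded. A bounded choice of $\eta$ always exists, and
\cite{MOV} uses such a bound through its constant $\tilde C_\eta$. Let $c_\Omega$ be the
best constant in $|(\rot z,\bv)|\leq c_\Omega\|\nabla z\|\|D(\bv)\|$ for $[\bv,z]\in\V$.
We assume that
\begin{equation}\label{H}
\Gamma_2=\emptyset\qquad\mbox{or}\qquad \mu_1\mu_2>2c_\Omega^2\mu_r^2 .
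\end{equation}
The hypothesis of \cite{MOV} includes $2\mu_1>C\mu_r$ and $\mu_2>C\mu_r$, where
$C\geq2c_\Omega$ comes from estimating the same term. It therefore implies (\ref{H}).

We apply Hopf's cut-off \cite{Hopf} to both components of the state. This is what removes
the restriction on the boundary values of $w$.

\begin{lemma}\label{lifting}
For $b\in\B_0$ and small $\varepsilon>0$ there is $y^*\in\Y$ with $\gamma y^*=b$,
$\|y^*\|_{\Y}\leq C_\varepsilon\|b\|_{\B}$ and
\[
\big\|\,|\bv|\,|y^*|\,\big\|\leq C\varepsilon^{1/6}\|b\|_{\B}\|\bv\|_{H^1}
\qquad\forall\,\bv\in\tilde{\bf H}_\sigma .
\]
Here $C$ depends only on the geometry, and $C_\varepsilon$ also on $\varepsilon$.
\end{lemma}
\textit{Proof.} Take $y^0=[\bu^0,w^0]\in\Y$ with $\gamma y^0=b$ and
$\|y^0\|_{\Y}\leq C\|b\|_{\B}$. Fix a smooth $\chi:\mathbb{R}\to[0,1]$ with $\chi=1$ on
$(-\infty,-2]$, $\chi=0$ on $[0,\infty)$ and $|\chi'|\leq1$. Put
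$\theta(s)=\chi(\varepsilon\log(s/\varepsilon))$, so that
$|\theta'(s)|\leq\varepsilon/s$. The distances $d$ and $d_D$ to $\Gamma$ and $\Gamma_D$
are $C^2$ near these sets. Thus
\[
y^*=[\rot(\theta(d_D)N\bu^0),\ \theta(d)w^0]
\]
has the first two properties, and
$|y^*|\leq\varepsilon\|N\bu^0\|_\infty/d_D+|y^0|1_{\{d<\varepsilon\}}$. Consequently
\[
\big\|\,|\bv|\,|y^*|\,\big\|\leq\varepsilon\|N\bu^0\|_\infty\|\bv/d_D\|
+|\{d<\varepsilon\}|^{1/6}\|y^0\|_6\|\bv\|_6 .
\]
We conclude with Hardy's inequality $\|\bv/d_D\|\leq C\|\bv\|_{H^1}$, which holds because
$\bv={\bf 0}$ on $\Gamma_D$.\fin

\begin{theorem}\label{existence}
Let $\eta$ be continuous and bounded, and assume (\ref{H}). Then (\ref{state}) has a
solution for every compatible $q\in\GG$. If $\|b_0+q\|_{\B}\leq\kappa$, every solution
satisfies
\begin{equation}\label{apriori}
\|y\|_{\Y}\leq C_\kappa\big(\|b_0+q\|_{\B}+\|F\|\big),
\end{equation}
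where $C_\kappa$ depends only on $\kappa$, the geometry, $\alpha$, the viscosities and
$\sup\eta$.
\end{theorem}
\textit{Proof.} For $\varphi=[\bv,z]\in\V$ we have
$(L\varphi,\varphi)=4\mu_r\|z\|^2-4\mu_r(\rot z,\bv)$. Hence $A+L$ is coercive on $\V$ if
$\mu_1\mu_2>2c_\Omega^2\mu_r^2$. It is also coercive if $\Gamma_2=\emptyset$, since then
$2\|D(\bv)\|^2=\|\nabla\bv\|^2=\|\rot\bv\|^2$ and
\[
\langle(A+L)\varphi,\varphi\rangle=\mu\|\nabla\bv\|^2+\mu_2\|\nabla z\|^2
+\mu_r\|\rot\bv-2z\|^2 .
\]
By convexity, the operators $A+tL$, $0\leq t\leq1$, have a common coercivity constant
$\delta>0$.

Take $y^*$ from Lemma \ref{lifting} with $b=b_0+q$. Suppose that
$\hat y=[\hat\bu,\hat w]\in\V$ solves
\begin{equation}\label{homotopy}
A\hat y+t\big(Ay^*+M(y^*+\hat y)\big)=0
\end{equation}
for some $t\in[0,1]$, and write $y=[\bu,w]=y^*+\hat y$ and $\rho=\eta(N\bu)$. Since
$(\bu\cdot\bn)\hat y=0$ on $\Gamma$, Green's formula and (\ref{mass}) give
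\[
(\rho\,\bu\cdot\nabla\hat y,\hat y)=0,\qquad
(\rho\,\bu\cdot\nabla y^*,\hat y)=-(\rho\,\bu\cdot\nabla\hat y,y^*),
\]
first for $\eta\in C^1$ and then for continuous $\eta$ by approximation. Testing
(\ref{homotopy}) with $\hat y$, we find
\[
\langle(A+tL)\hat y,\hat y\rangle=t(\rho\,\bu\cdot\nabla\hat y,y^*)+t(\rho F,\hat y)
-t\langle(A+L)y^*,\hat y\rangle .
\]
As $|\bu|\leq|\hat\bu|+|y^*|$, Lemma \ref{lifting} yields
\[
\delta\|\hat y\|_{\Y}\leq C\varepsilon^{1/6}\kappa\|\hat y\|_{\Y}
+C\big(\|y^*\|_{\Y}^2+\|y^*\|_{\Y}+\|F\|\big).
\]
Choose $\varepsilon$ with $C\varepsilon^{1/6}\kappa\leq\delta/2$. Then the solutions of
(\ref{homotopy}) are bounded uniformly in $t$, and the case $t=1$ gives (\ref{apriori}).

The Leray--Schauder theorem \cite[Theorem 11.3]{GT} states that a continuous compact map
$G$ of a Banach space has a fixed point if the solutions of $\hat y=tG(\hat y)$,
$0\leq t\leq1$, form a bounded set. By Lemma \ref{structure}(a),(b) it applies to
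$G(\hat y)=-(A|_{\V})^{-1}(Ay^*+M(y^*+\hat y))$. For a fixed point $\hat y$, the sum
$y^*+\hat y$ solves (\ref{state}).\fin

\begin{remark}\label{constant}\rm
Theorems 1 and 2 of \cite{MOV} state a bound quadratic in the boundary data, with a
constant independent of them. It rests on Lemma 2 there, which asserts the existence of
liftings $\bu^\varepsilon$, bounded in ${\bf H}^1$ uniformly in $\varepsilon$, with
$|(\bv\cdot\nabla\bu^\varepsilon,\bv)|\leq\varepsilon\|D(\bv)\|^2$ on
$\tilde{\bf H}_\sigma$. A weak limit ${\bf U}$ would satisfy
$(\bv\cdot\nabla{\bf U},\bv)=0$. Taking
$\bv=j^{-1}\rot(\chi\sin(j\,{\bf e}\cdot{\bf x}))$, with $\chi\in C_c^\infty(\Omega)$,
${\bf e}\in\mathbb{R}^2$ and $j\to\infty$, gives $D({\bf U})=0$. So such liftings can
exist only for traces of rigid motions. We claim only (\ref{apriori}), which suffices for
the control problem.
\end{remark}

\section{Existence of an Optimal Solution}
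\begin{theorem}\label{optimal}
Let $\eta$ be continuous and bounded, and assume (\ref{H}). Suppose that $\UU$ is closed
and convex and contains a compatible control, and that either $\UU$ is bounded or
$\beta_5,\beta_6>0$. Then problem (\ref{problem}) has a solution.
\end{theorem}
\textit{Proof.} Theorem \ref{existence} shows that $\mathcal{S}_{ad}\neq\emptyset$. Along
a minimizing sequence the controls are bounded by hypothesis, and the states by
(\ref{apriori}). Let $[\tilde y,\tilde q]$ be the weak limit of a subsequence. It belongs
to $\mathcal{S}_{ad}$, by Lemma \ref{structure}(b) and because $\UU$ is weakly closed.
The density term of $J$ converges by the same lemma, and the other terms are convex and
continuous. Hence $J(\tilde y,\tilde q)\leq\inf_{\mathcal{S}_{ad}}J$.\fin

\begin{remark}\label{norms}\rm
One may instead use the weaker restriction norm of
${\bf H}^{1/2}(\Gamma_1)\times H^{1/2}(\Gamma_3)$ in $J$, and require $\UU\subset\GG$ to
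be closed, and where relevant bounded, in that larger space. Theorem \ref{optimal}
remains true. Indeed, if $q^m\in\UU$ is bounded in the weaker norm, then
$a\mapsto\sum a_mq^m$ maps $\ell^1$ into the linear span of $\UU$, hence into $\GG$. By
the closed graph theorem, $q^m$ is bounded in $\GG$. Section \ref{sec5} is valid for
either norm.
\end{remark}

\section{Necessary Optimality Conditions and an Optimality System}\label{sec5}
\subsection{A Covering Lemma}
\begin{lemma}\label{alternative}
Let $X,W$ be Hilbert spaces, $Y\subset X$ a closed subspace, and $\CC\subset X$ a convex
set with $0\in\CC$ and $\CC+Y=\CC$. Let $\Phi:X\to W$ be $C^1$, with $\Phi(0)=0$ and
$T=\Phi'(0)$. Assume that $T(Y)$ is closed and has finite codimension. If $\Phi(\CC)$ is
not a neighborhood of $0$, then some nonzero $\Lambda\in W'$ satisfies
$\Lambda(Th)\geq0$ for all $h\in\CC$.
\end{lemma}
\textit{Proof.} Let $e_1,\dots,e_m$ be a basis of $E=T(Y)^\perp$. The increasing union
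$K=\bigcup_{t>0}t\,T(\CC)$ is a convex cone with $K+T(Y)=K$, so $K=T(Y)+(K\cap E)$. If
$K\cap E\neq E$, this proper convex cone of a finite-dimensional space lies in a
half-space $\{(e,\cdot)_W\geq0\}$ with $0\neq e\in E$. Then $\Lambda=(e,\cdot)_W$ is as
required.

Otherwise there are $t>0$ and $h_i^\pm\in\CC$ with $t\,Th_i^\pm=\pm e_i$. Let
$S:T(Y)\to Y$ be the inverse of $T$ on the orthogonal complement of $\ker T|_Y$ in $Y$;
it is bounded because $T(Y)$ is closed. For $\zeta=\zeta_0+\sum a_ie_i\in W$, with
$\zeta_0\in T(Y)$, set
\[
R(\zeta)=S\zeta_0+t\sum_{i=1}^m\big(a_i^+h_i^++a_i^-h_i^-\big),
\qquad a^\pm=\max\{\pm a,0\}.
\]
The map $R$ is Lipschitz, $R(0)=0$ and $TR(\zeta)=\zeta$. By convexity, $R(\zeta)\in\CC$
whenever $t\sum|a_i|\leq1$. The derivative of $\Phi-T$ is continuous and vanishes at $0$.
Hence, on a small closed ball $B_\delta\subset W$ about $0$, the map $R$ takes values in
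$\CC$ and $Q=(\Phi-T)\circ R$ has Lipschitz constant at most $1/2$. For
$\omega\in B_{\delta/2}$, the map $\zeta\mapsto\omega-Q(\zeta)$ is then a contraction of
$B_\delta$ into itself. Its fixed point satisfies $\Phi(R(\zeta))=\zeta+Q(\zeta)=\omega$.
Thus $B_{\delta/2}\subset\Phi(\CC)$, contrary to the hypothesis.\fin

\subsection{Optimality System}
\begin{theorem}\label{main}
Let $\eta\in C^1(\mathbb{R})$, let $\UU_1,\UU_2$ be convex, and let
$\tilde{\bf s}=[\tilde y,\tilde q]=[\tilde\bu,\tilde w,\tilde\bg_1,\tilde g_2]$ solve
(\ref{problem}). Put $\tilde\rho=\eta(N\tilde\bu)$. There exist multipliers
\[
[\lambda_0,\bl,\phi,\bxi,\vartheta]\in[0,\infty)\times\tilde{\bf H}_\sigma\times
H^1_0(\Omega)\times{\bf H}^{-1/2}(\Gamma_D)\times H^{-1/2}(\Gamma),
\]
not all zero, such that, for all $[\bv,z]\in\Y$ and $[\bg_1,g_2]\in\UU$,
\begin{align}
&2\mu_1(D(\bl),D(\bv))+2\alpha\mu_1\int_{\Gamma_2}\bl\cdot\bv\,d\Gamma
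+(\tilde\rho(\tilde\bu\cdot\nabla\bv+\bv\cdot\nabla\tilde\bu),\bl)
+(\tilde\rho\,\bv\cdot\nabla\tilde w,\phi)\nonumber\\
&\qquad+\big(\eta'(N\tilde\bu)N\bv,\ (\tilde\bu\cdot\nabla\tilde\bu-{\bf f})\cdot\bl
+(\tilde\bu\cdot\nabla\tilde w-{\rm g})\phi\big)\nonumber\\
&\qquad+\lambda_0\langle J'_{\bu}(\tilde{\bf s}),\bv\rangle
+\langle\bxi,\bv\rangle_{\Gamma_D}=2\mu_r(\rot\phi,\bv),\label{adj1}\\
&\mu_2(\nabla\phi,\nabla z)+(\tilde\rho\,\tilde\bu\cdot\nabla z,\phi)+4\mu_r(\phi,z)
+\lambda_0\beta_3(\tilde w-w_d,z)+\langle\vartheta,z\rangle_\Gamma
=2\mu_r(\bl,\rot z),\label{adj2}\\
&\lambda_0\beta_5(\tilde\bg_1,\bg_1-\tilde\bg_1)_{{\bf H}^{1/2}(\Gamma_1)}
-\langle\bxi,\bg_1-\tilde\bg_1\rangle_{\Gamma_1}\geq0,\label{vi1}\\
&\lambda_0\beta_6(\tilde g_2,g_2-\tilde g_2)_{H^{1/2}(\Gamma_3)}
-\langle\vartheta,g_2-\tilde g_2\rangle_{\Gamma_3}\geq0,\label{vi2}
\end{align}
where
\[
\langle J'_{\bu}(\tilde{\bf s}),\bv\rangle=\beta_1(\rot\tilde\bu,\rot\bv)
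+\beta_2(\tilde\bu-\bu_d,\bv)+\beta_4(\tilde\rho-\rho_d,\eta'(N\tilde\bu)N\bv).
\]
If all controls in $\UU$ are compatible, the multipliers can be chosen with
$[\lambda_0,\bl,\phi]\neq0$.
\end{theorem}
\textit{Proof.} Let $\B_*=\B_0$ if all controls in $\UU$ are compatible, and $\B_*=\B$
otherwise. Set
\[
X=\Y\times(\GG\cap\B_*)\times\mathbb{R},\qquad
\CC=\Y\times(\UU-\tilde q)\times[0,\infty),\qquad
W=\mathbb{R}\times\V'\times\B_*,
\]
and $Y=\Y\times\{0\}\times\{0\}$. By Lemma \ref{structure}(c), the map
\[
\Phi[y,q,r]=\big[J(\tilde y+y,\tilde q+q)-J(\tilde{\bf s})+r,\ \
A(\tilde y+y)+M(\tilde y+y),\ \ \gamma y-q\big]
\]
is $C^1$ from $X$ to $W$, and $\Phi(0)=0$. Since $\tilde{\bf s}$ is optimal, $\Phi(\CC)$
contains no point $[-t,0,0]$ with $t>0$. On $Y$, the derivative $T=\Phi'(0)$ is
\[
T[y,0,0]=[0,Ay,\gamma y]+[\langle J'_y(\tilde{\bf s}),y\rangle,M'(\tilde y)y,0].
\]
By Lemma \ref{structure}, the first summand is an isomorphism onto a closed subspace of
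codimension at most two, and the second is compact. A compact perturbation of a Fredholm
operator is Fredholm, so $T(Y)$ is closed and has finite codimension.

Lemma \ref{alternative} now gives a nonzero
$\Lambda=[\lambda_0,\pi,\sigma]\in\mathbb{R}\times\V\times\B_*'$ that is nonnegative on
$T(\CC)$. The choice $h=[0,0,1]$ gives $\lambda_0\geq0$. The choices $h=[\pm y,0,0]$ and
$h=[0,q-\tilde q,0]$ give
\begin{align}
\lambda_0\langle J'_y(\tilde{\bf s}),y\rangle+\langle Ay+M'(\tilde y)y,\pi\rangle
+\langle\sigma,\gamma y\rangle&=0\qquad\forall\,y\in\Y,\label{abs1}\\
\lambda_0\langle J'_q(\tilde{\bf s}),q-\tilde q\rangle
-\langle\sigma,q-\tilde q\rangle&\geq0\qquad\forall\,q\in\UU.\label{abs2}
\end{align}
Write $\pi=[\bl,\phi]$ and extend $\sigma$ to a functional $[\bxi,\vartheta]\in\B'$. For
$y=[\bv,z]$,
\begin{equation}\label{derivative}
M'(\tilde y)y=\eta'(N\tilde\bu)(N\bv)(\tilde\bu\cdot\nabla\tilde y-F)
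+\tilde\rho\,(\bv\cdot\nabla\tilde y+\tilde\bu\cdot\nabla y)+Ly ,
\end{equation}
and $(\rot\bv,\phi)=(\rot\phi,\bv)$ because $\phi\in H^1_0(\Omega)$. So (\ref{abs1}) is
(\ref{adj1}) for $y=[\bv,0]$, and (\ref{adj2}) for $y=[{\bf 0},z]$. Varying one control
at a time in (\ref{abs2}) gives (\ref{vi1}) and (\ref{vi2}).

Finally, if $\B_*=\B_0$ and $[\lambda_0,\pi]=0$, then (\ref{abs1}) shows that $\sigma$
vanishes on $\gamma\Y=\B_*$. This contradicts $\Lambda\neq0$.\fin

\begin{corol}\label{normal}
In Theorem \ref{main}, let all controls in $\UU$ be compatible. There is a constant $C$,
depending only on the geometry, $\|\eta(N\tilde\bu)\|_\infty$ and
$\|\eta'(N\tilde\bu)\|_\infty$, such that if
\[
\min\{2\mu_1,\mu_2\}>C\big(\|\tilde y\|_{\Y}+\|\tilde y\|_{\Y}^2+\|F\|+\mu_r\big),
\]
then (\ref{adj1})-(\ref{vi2}) has a solution with $\lambda_0=1$. In it,
$\bl,\phi,\vartheta$ are unique, and $\bxi$ is unique up to adding a multiple of $\bn$.
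\end{corol}
\textit{Proof.} H\"older's inequality in (\ref{derivative}) shows that $A+M'(\tilde y)$
is coercive on $\V$ under this condition. If $\lambda_0=0$, then (\ref{abs1}) with
$y=\pi$ gives $\pi=0$. Hence the multipliers of Theorem \ref{main} have $\lambda_0>0$,
and we divide by it. The same test, applied to the difference of two solutions, shows
that $\pi$ is unique. Then (\ref{abs1}) determines $[\bxi,\vartheta]$ on $\B_0$, whose
annihilator is spanned by $[\bn,0]$.\fin

\begin{remark}\label{comparison}\rm
The system in \cite[Theorem 6]{MOV} is (\ref{adj1})-(\ref{vi2}) with $(\rot\bl,z)$ in
place of $(\bl,\rot z)$ in (\ref{adj2}). Since
\[
(\rot\bl,z)-(\bl,\rot z)=\int_{\Gamma_2}z\,\bl\cdot\bt\,d\Gamma ,
\]
the two systems coincide if $\Gamma_2=\emptyset$. If all controls are compatible, as the
definition of weak solution in \cite{MOV} presupposes, both systems are solved by
$[0,{\bf 0},0,\bn,0]$. The printed statement then holds for a trivial reason, and the
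substantial assertion is $[\lambda_0,\bl,\phi]\neq0$. The following example shows that
this assertion can fail for the printed system when $\Gamma_2\neq\emptyset$.

Assume (\ref{H}), and take $\eta\equiv1$, $F=0$ and $J=\frac12\|y-y_d\|^2$. Let $b_0$ and
a compatible $\tilde q$ be small, and put $k=[{\bf 0},1_{\Gamma_2}]\in\GG$. By
(\ref{apriori}) and the inverse function theorem at $y=0$, the control $\tilde q+tk$ has
a single state $y(t)$ for small $|t|$, and $y(t)$ is $C^1$ in $t$. Moreover
$P=A+M'(y(0))$ is coercive on $\V$. The derivative $y_1=y'(0)$ satisfies $Py_1=0$ and
$\gamma y_1=k$. Let $y_2\in\V$ solve $Py_2=\ell$, where
$\ell[\bv,z]=2\mu_r\int_{\Gamma_2}\bv\cdot\bt\,d\Gamma$. As $y_1\notin\V$ and
$y_2\neq0$, we can choose $y_d$ with
\[
(y(0)-y_d,y_1)=1,\qquad (y(0)-y_d,y_2)=-2 .
\]
The first equality makes $t=0$ optimal over $\UU=\{\tilde q+tk:0\leq t\leq t_0\}$ for
small $t_0>0$. The printed adjoint equations, tested with $y_2$ and $y_1$, give
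$\ell(\pi)=2\lambda_0$ and $\lambda_0+\langle\vartheta,1_{\Gamma_2}\rangle=\ell(\pi)$.
Thus $\lambda_0=\langle\vartheta,1_{\Gamma_2}\rangle$, which is nonpositive by
(\ref{vi2}). So $\lambda_0=0$, and testing with $\pi$ gives $\pi=0$.
\end{remark}

\end{document}
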